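\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{counterexample}{Counterexample}[section]
\numberwithin{equation}{section}

\begin{document}
\title{When does the order of the largest claims force\\ the order of the other claims?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider two portfolios of $n$ independent exponentiated location-scale risks whose
largest claims are ordered in the usual stochastic order. We ask whether the claims of
the other ranks must be ordered in the same way. Suppose that only the shape parameters
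vary and that every claim occurs with the same probability $p\in(0,1)$. We prove that
the smallest claims inherit the order, for all $n$ and all shapes, if and only if
$p\le p_*$ or $p=1/2$. The constant $p_*\approx0.34355$ is defined by a power series with
Liouville-type coefficients and does not depend on the baseline distribution. For every
intermediate rank, the implication fails. Suppose instead that the portfolios differ only
in their locations, the baseline density is log-convex on $(0,\infty)$, the scale is
common, the common shape is at most one, and the occurrence probabilities are less than
one and arranged like the locations. Then the claims of all ranks inherit the order.
\end{abstract}

\section{Introduction}

Let $F$ be an absolutely continuous distribution function with $F(0)=0$. The
exponentiated location-scale (ELS) family with baseline $F$ consists of the distribution
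functions $F^{\alpha}(\frac{x-\lambda}{\theta})$, with shape $\alpha>0$, location
$\lambda\ge0$ and scale $\theta>0$. Varying the shape alone gives the proportional
reversed hazard rate model.

A portfolio of $n$ risks is described by claim sizes $X_1,\ldots,X_n$ from this family
and by Bernoulli variables $J_1,\ldots,J_n$ which record whether the claims occur. These
$2n$ variables are independent, and $E(J_i)=p_i$. The amounts paid are $U_i=J_iX_i$, and
$U_{1:n}\le\cdots\le U_{n:n}$ are their order statistics. A second portfolio
$V_i=J_i^*Y_i$ is formed in the same way, with the same occurrence probabilities. In
reliability terms, $U_{n:n}$ and $U_{1:n}$ are the lifetimes of the parallel and the
series system built from components which may fail to start.

Many sufficient conditions for ordering extreme claims are known. \citet{BPB} gave such
conditions for scale families, \citet{BZZ} and \citet{ZCZ} for more general parametric
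families, and \citet{BAB} for location-scale families. \citet{DK} studied the ELS model.
They showed that weak supermajorization of the shape vectors orders the largest claims
(their Theorem 4.1). Using a result of \citet{PP}, they also showed that majorization of
the shape vectors orders the claims of every rank when the $p_i$ are equal (their
Theorem 4.6). \citet{APC} compared both extremes in the ELS model under random shocks,
and \citet{Das} allowed a random number of risks. In these works, each comparison is
derived from a condition on the parameters, usually of majorization type.

The two theorems of \citet{DK} suggest a different question. Is majorization needed for
the other ranks, or does the order of the largest claims already force them? That is,
when does
\begin{equation}\label{Q}
U_{n:n}\ge_{st}V_{n:n}\quad\Longrightarrow\quad U_{k:n}\ge_{st}V_{k:n}
\end{equation}
hold? We have not found this question in the literature. If all claims are certain to
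occur, the answer is plainly negative for $k<n$, since the largest claim then depends on
the shapes only through their sum. Random occurrence changes the answer.

Our main result concerns portfolios in which only the shapes vary and $p_i=p\in(0,1)$
for all $i$. For every baseline, the implication \eqref{Q} with $k=1$ holds for all $n$
and all shape vectors if and only if
\[
p\in(0,p_*]\cup\{1/2\},\qquad p_*\approx0.34355 .
\]
Here $p_*/(1-p_*)$ is the smallest positive zero of the series \eqref{Lambda} below. Thus
the implication is true at $p=0.34$ and at $p=0.5$, but false at $p=0.35$, $0.49$ and
$0.51$. For $1<k<n$ it is false for every $p$. Locations behave quite differently.
For a log-convex baseline density, a common scale, a common shape $\alpha\le1$, and
similarly ordered locations and occurrence probabilities, \eqref{Q} holds for every $k$.

Section 2 contains the definitions and three lemmas. Section 3 treats the shape
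parameters and Section 4 the location parameters. In Section 5 the results are applied to
the scale parameters of Fr\'echet and Pareto claims. Section 6 concludes.

Throughout, $0<p_i<1$ unless stated otherwise, and monotonicity is meant in the weak
sense.

\section{Preliminaries}

\begin{definition}
We write $U\ge_{st}V$ if $P(U>t)\ge P(V>t)$ for every real $t$.
\end{definition}

\begin{definition}
Let $\bm x,\bm y\in\mathbb R^n$. We write
\begin{enumerate}
\item[(a)] $\bm x\preceq_w\bm y$ (weak submajorization) if, for each $k$, the sum of the
$k$ largest entries of $\bm x$ is at most that of $\bm y$;
\item[(b)] $\bm x\preceq^w\bm y$ (weak supermajorization) if, for each $k$, the sum of the
$k$ smallest entries of $\bm x$ is at least that of $\bm y$.
\end{enumerate}
\end{definition}

Let $\mathcal E_+=\{\bm x:0<x_1\le\cdots\le x_n\}$. The first lemma goes back to
\citet{PP}.

\begin{lemma}\label{lemPP}
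For $\bm x\in(-\infty,0]^n$, let $\pi_k(\bm x)$ be the probability that at least $k$ of
$n$ independent events with probabilities $e^{x_1},\ldots,e^{x_n}$ occur. Then
$\bm x\preceq_w\bm y$ implies $\pi_k(\bm x)\le\pi_k(\bm y)$.
\end{lemma}

\begin{proof}
The derivative $\partial\pi_k/\partial x_i$ is the probability that exactly $k$ events
occur, the $i$th among them. Hence
$\partial\pi_k/\partial x_i-\partial\pi_k/\partial x_j$ is a nonnegative multiple of
$e^{x_i}-e^{x_j}$. So $\pi_k$ is increasing and Schur-convex, and such functions preserve
$\preceq_w$ \citep[Theorem 3.A.8]{MOA}.
\end{proof}

The second lemma is Pringsheim's theorem; see \citet[Theorem IV.6]{FS}.

\begin{lemma}\label{lemPr}
If a power series has nonnegative coefficients and radius of convergence
$R\in(0,\infty)$, then $R$ is a singular point of its sum.
\end{lemma}

We now define the threshold. Let $\chi(j)$ be $1$ or $-1$ according as the number of
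\emph{odd} prime factors of $j$, counted with multiplicity, is even or odd. In other
words, $\chi(j)$ is Liouville's function of the odd part of $j$. Put
\begin{equation}\label{Lambda}
\Lambda(x)=\sum_{j\ge1}\chi(j)(-x)^{j-1}
=1-x-x^2-x^3-x^4+x^5-x^6-x^7+x^8+x^9-x^{10}+\cdots .
\end{equation}

\begin{lemma}\label{lemroot}
The function $\Lambda$ is strictly decreasing on $[0,2/3]$. It has exactly one zero
$\rho_*$ there, and $\rho_*<0.525$.
\end{lemma}

\begin{proof}
The function $x^{-2}\sum_{j\ge8}jx^{j-1}=x^5(8-7x)/(1-x)^2$ is increasing and is less
than $4$ at $x=2/3$. Therefore, on $[0,2/3]$,
\[
\Lambda'(x)\le-1-2x-3x^2-4x^3+5x^4+4x^2\le-1 .
\]
Also $\Lambda(0)=1$. At $x=0.525$, the terms displayed in \eqref{Lambda} add up to less
than $-0.006$, and the remainder is at most $x^{11}/(1-x)<0.002$.
\end{proof}

We set $p_*=\rho_*/(1+\rho_*)$. Numerically, $\rho_*\approx0.52335$ and
$p_*\approx0.34355$.

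\section{Heterogeneous shape parameters}

This section uses the following assumptions.
\begin{itemize}
\item[(A1)] $X_i\sim F^{\alpha_i}(\frac{x-\lambda}{\theta})$ and
$Y_i\sim F^{\beta_i}(\frac{x-\lambda}{\theta})$, where
$\bm\alpha,\bm\beta\in(0,\infty)^n$ and $F,\lambda,\theta$ are fixed.
\item[(A2)] $p_1=\cdots=p_n=p\in(0,1)$. We write $\rho=p/(1-p)$.
\end{itemize}
For $t\ge0$ and $u=F(\frac{t-\lambda}{\theta})$, we have
\begin{equation}\label{cdf}
P(U_{n:n}\le t)=(1-p)^n\prod_{i=1}^n(1+\rho u^{\alpha_i}),\qquad
P(U_{1:n}>t)=p^n\prod_{i=1}^n(1-u^{\alpha_i}).
\end{equation}
Since $F$ is continuous, $U_{n:n}\ge_{st}V_{n:n}$ is equivalent to
\begin{equation}\label{large}
\prod_{i=1}^n(1+\rho u^{\alpha_i})\le\prod_{i=1}^n(1+\rho u^{\beta_i})
\quad\text{for all }u\in(0,1).
\end{equation}
To pass from the first product in \eqref{cdf} to the second, define $c_j=c_j(\rho)$
recursively by
\begin{equation}\label{rec}
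\sum_{d\mid j}(-\rho)^{d-1}c_{j/d}=1,\qquad j\ge1 .
\end{equation}
Comparing coefficients shows that \eqref{rec} is the same as the formal identity
\begin{equation}\label{id}
-\log(1-x)=\sum_{j\ge1}\frac{c_j}{\rho j}\log(1+\rho x^j).
\end{equation}
We shall see that \eqref{Q} with $k=1$ is decided by the signs of the $c_j$. The first
theorem says when none of them is negative.

\begin{theorem}\label{thpos}
Let $\rho>0$. Then $c_j(\rho)\ge0$ for all $j$ if and only if $\rho\le\rho_*$ or
$\rho=1$.
\end{theorem}

\begin{proof}
Since $c_3=1-\rho^2$, the values $\rho>1$ are excluded. For $\rho=1$, the solution of
\eqref{rec} is $c_j=j$ if $j\in\{1,2,4,8,\ldots\}$ and $c_j=0$ otherwise. In this case
\eqref{id} is Euler's identity $(1-x)^{-1}=\prod_{i\ge0}(1+x^{2^i})$. From now on, let
$\rho<1$.

Following \citet{Bohr}, we attach a variable to each prime: $y$ to the prime $2$, and
$z_r$ to each odd prime $r$. For odd $m$, define $z_m$ by $z_1=1$ and
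$z_{mm'}=z_mz_{m'}$. Sums over $m$ run over odd positive integers. Put
\begin{gather*}
P_m(y)=1-\sum_{i\ge1}\rho^{m(2^i-1)}y^i,\\
L=\sum_m\rho^{m-1}P_m(y)z_m,\qquad
C=\sum_m\sum_{i\ge0}c_{2^im}\,y^iz_m,\qquad Z=\sum_mz_m .
\end{gather*}
The coefficient of $y^iz_m$ in $L$ is $(-\rho)^{2^im-1}$. Hence \eqref{rec} is the
identity of formal power series
\begin{equation}\label{LC}
LC=\frac{Z}{1-y}.
\end{equation}
Note also that $\sum_m\chi(m)\rho^{m-1}P_m(1)=\Lambda(\rho)$.

\medskip\noindent\emph{Necessity.}
Suppose that all $c_j\ge0$. Let $y_0$ be the unique positive zero of the entire function
$P_1$, and let $y_1=\min\{1,y_0\}$. Keep finitely many of the prime variables $z_r$ and
set the others to zero. If $0\le y<y_1$ and $0\le z_r<1$, then $L>0$, because
$P_m(y)\ge P_1(y)>0$.

Fix such a point and multiply each of its coordinates by $\tau$. Then $C$ becomes a power
series in $\tau$ with nonnegative coefficients. By \eqref{LC}, it is the Taylor series of
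a function which is meromorphic on a neighbourhood of the closed unit disc and has no
pole in $[0,1]$. By Lemma \ref{lemPr}, it converges at $\tau=1$. So $C$ converges
absolutely in the box $|y|<y_1$, $|z_r|<1$. As $Z=\prod_r(1-z_r)^{-1}\ne0$, \eqref{LC}
shows that $L$ has no zero in this box. By continuity, $L\ge0$ at all real points of the
closed box.

Suppose that $y_0\le1$. Keep only the prime variable $z_3$ and take $y=y_0$. Then
$L=\rho^2P_3(y_0)z_3+O(z_3^2)$ with $P_3(y_0)>P_1(y_0)=0$. This is negative for small
negative $z_3$, a contradiction. Hence $y_0>1$. It follows that $\rho+\rho^3+\rho^7<1$,
and so $\rho<2/3$. Now take $y=1$ and $z_r=-1$, and let the finite set of primes increase
to the set of all odd primes. We obtain $\Lambda(\rho)\ge0$, and Lemma \ref{lemroot}
gives $\rho\le\rho_*$.

\medskip\noindent\emph{Sufficiency.}
Let $\rho\le\rho_*$. By Lemma \ref{lemroot},
\begin{equation}\label{num}
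\Lambda(\rho)\ge0,\qquad\rho^2<0.276,\qquad\rho^4<\tfrac1{13},\qquad
\frac{\rho}{1-\rho^2}<\tfrac34 .
\end{equation}
In the rest of this proof, inequalities between series are coefficientwise. Put
\[
v=1/P_1=\sum_{i\ge0}(1-P_1)^i,\qquad v_m=vP_m,\qquad q_m=\rho^{m-1}v_m .
\]
For $m\ge3$, we have $(1-\rho^{m-1})(1-P_1)\le P_m-P_1\le1-P_1$. Multiplication by $v$
gives
\begin{equation}\label{vm}
0\le(1-\rho^{m-1})(v-1)\le v_m-1\le v-1 .
\end{equation}
In particular, $v_mv_{m'}\ge1+2(1-\rho^2)(v-1)\ge v$ for $m,m'\ge3$. Thus, for such
$m,m'$,
\begin{equation}\label{qm}
(1-\rho^{m-1})\rho^{m-1}v\le q_m\le\rho^{m-1}v,\qquad q_m\ge\rho^{m-1},\qquad
q_mq_{m'}\ge\rho^{m+m'-2}v .
\end{equation}
Split the odd integers $m\ge3$ into $\mathcal A=\{3,5,7,11,\ldots\}$, where $\chi=-1$,
and $\mathcal B=\{9,15,21,\ldots\}$, where $\chi=1$. Let
\[
A=\sum_{m\in\mathcal A}q_mz_m,\qquad B=\sum_{m\in\mathcal B}q_mz_m,\qquad W=A^2 .
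\]
Since $L=P_1(1+B+A)$, identity \eqref{LC} becomes
\begin{equation}\label{frac}
C=\frac{v}{1-y}\cdot\frac{Z(1+B-A)}{(1+B)^2-W}.
\end{equation}

\emph{Step 1: the denominator.}
Each $m\in\mathcal B$ can be written as $m=de$ with $d,e\in\mathcal A$. By \eqref{qm},
$q_m\le\rho^{(d-1)(e-1)}q_dq_e\le\rho^4q_dq_e$. Hence $0\le B\le W/13$. Write
\begin{equation}\label{den}
(1+B)^2-W=(1-\tfrac56W)(1-K),\qquad K=\frac{\frac16W-2B-B^2}{1-\frac56W}.
\end{equation}
The series $K$ has no constant term, and
\[
K\ge\frac{W}{78}\cdot\frac{1-\frac6{13}W}{1-\frac56W}\ge0 .
\]
So the reciprocals of both factors in \eqref{den} have nonnegative coefficients.

\emph{Step 2: the numerator.}
For odd $j$, define the following series in $y$:
\[
\Theta=\sum_m\chi(m)q_m,\qquad
\bar A_j=\sum_{m\in\mathcal A,\ m\nmid j}q_m,\qquad
\bar B_j=\sum_{m\in\mathcal B,\ m\nmid j}q_m .
\]
Their coefficients are finite by \eqref{qm}. Let $\bar A=\sum\bar A_jz_j$ and
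$\bar B=\sum\bar B_jz_j$. The coefficient of $z_j$ in $Z(1+B-A)$ is
$\sum_{m\mid j}\chi(m)q_m$. Therefore
\begin{equation}\label{numer}
Z(1+B-A)=\Theta Z+\bar A-\bar B .
\end{equation}
For $i\ge1$, \eqref{vm} shows that the coefficient of $y^i$ in $\Theta$ is at most that
in $v$ multiplied by $-\rho^2(1-\rho^2)+\rho^8/(1-\rho^2)$. So it is not positive. Since
$1-P_1(1)\le\rho/(1-\rho^2)<1$, the series $v$ and $\Theta$ converge absolutely at $y=1$,
and $\Theta(1)=\Lambda(\rho)/P_1(1)\ge0$. The partial sums of the coefficients of
$\Theta$ thus decrease to a nonnegative limit. That is,
\begin{equation}\label{Theta}
\Theta/(1-y)\ge0 .
\end{equation}

\emph{Step 3: comparison of $\bar B$ with $\bar A$.} We claim that
\begin{equation}\label{tail}
\bar B\le\tfrac25\bar A+\tfrac12W\bar A .
\end{equation}
Fix an odd $j$, and write $(W\bar A)_j$ for the coefficient of $z_j$ in $W\bar A$. It is
the sum of $q_dq_e\bar A_{j/(de)}$ over the ordered pairs $d,e\in\mathcal A$ with
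$de\mid j$. Let $M$ be the least odd positive integer which does not divide $j$. It is a
prime power, say $M=r^a$. We apply \eqref{num} and \eqref{qm} in four cases.
\begin{itemize}
\item[(i)] Let $M\in\{3,5\}$. Then $\bar B_j\le\rho^8v/(1-\rho^2)$ and
$\bar A_j\ge q_M\ge(1-\rho^2)\rho^4v$. As $\rho^4/(1-\rho^2)^2<0.15$, we get
$\bar B_j\le\frac25\bar A_j$.

\item[(ii)] Let $M\ge7$ and let $a$ be odd. Then $M\in\mathcal A$, so
$\bar B_j\le\rho^{M+1}v/(1-\rho^2)$ and $\bar A_j\ge q_M\ge(1-\rho^6)\rho^{M-1}v$. As
$\rho^2/[(1-\rho^2)(1-\rho^6)]<0.39$, we again get $\bar B_j\le\frac25\bar A_j$.

\item[(iii)] Let $M=9$. Then $15$ and $21$ divide $j$, while $3$ divides neither $j/15$
nor $j/21$. Hence
\[
\bar B_j\le\Big(\rho^8+\frac{\rho^{14}}{1-\rho^2}\Big)v\le(\rho^8+\rho^{10})v
\le q_3^2(q_5+q_7)\le\tfrac12(W\bar A)_j .
\]

\item[(iv)] Let $M\ge25$ and let $a$ be even. Take $d=M/r$ and
$e\in\{3,5\}\setminus\{r\}$. These are coprime elements of $\mathcal A$ which divide $j$,
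and $r$ does not divide $j/(de)$. Since $r\le d\le M/3$, we have
$d+e+r-3\le2M/3+2\le M-3$. Hence
\[
\bar B_j\le\frac{\rho^{M-1}}{1-\rho^2}\,v\le\tfrac12\rho^{M-3}v
\le\tfrac12q_dq_eq_r\le\tfrac12(W\bar A)_j .
\]
\end{itemize}
This proves \eqref{tail}, which can be rewritten as
$\bar A-\bar B\ge\frac35(1-\frac56W)\bar A$. Combining it with
\eqref{frac}--\eqref{Theta}, we conclude that
\[
C\ge\frac35\cdot\frac{v}{1-y}\cdot\frac{\bar A}{1-K}\ge0 .\qedhere
\]
\end{proof}

Next, we show how a negative coefficient produces a pair of portfolios which violates
\eqref{Q}. Put $\kappa(x)=1/(e^x+\rho)$. The following lemma reduces the task to a
linear one.

\begin{lemma}\label{lempert}
Let $0<\beta_1<\cdots<\beta_n$, and let $\bm w\in\mathbb R^n$ satisfy
\begin{equation}\label{lin}
\sum_{i=1}^nw_i\kappa(s\beta_i)\ge0\quad\text{for all }s\ge0 .
\end{equation}
Let $\Phi$ be differentiable at $\bm\beta$, with $\bm w\cdot\nabla\Phi(\bm\beta)<0$. Then
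some $\bm\alpha\in(0,\infty)^n$ satisfies \eqref{large} and
$\Phi(\bm\alpha)<\Phi(\bm\beta)$.
\end{lemma}

\begin{proof}
Dividing \eqref{lin} by $\kappa(s\beta_1)$ and letting $s\to\infty$ gives $w_1\ge0$.
After a small increase of $w_1$, we may assume that $w_1>0$ and that \eqref{lin} is
strict. Put $\bm\beta(\tau)=\bm\beta+\tau\bm w$. Then
\begin{equation}\label{der}
\frac{d}{d\tau}\sum_i\log\big(1+\rho e^{-s\beta_i(\tau)}\big)
=-\rho s\sum_iw_i\kappa(s\beta_i(\tau)).
\end{equation}
For small $\tau$, the gaps $\beta_i(\tau)-\beta_1(\tau)$, $i\ge2$, are bounded away from
zero. So the first term dominates the sum on the right for $s\ge s_0$, with $s_0$
independent of $\tau$. On $[0,s_0]$, that sum remains positive for small $\tau$ by
continuity. Hence there is $\tau_0>0$ such that \eqref{der} is nonpositive for all
$s\ge0$ and $0\le\tau\le\tau_0$. Take $\bm\alpha=\bm\beta(\tau)$ with $\tau>0$ small, and
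put $u=e^{-s}$.
\end{proof}

We state the construction with an extra parameter $\sigma$. For $\sigma=-1$, the numbers
$\gamma_j$ below are the $c_j$.

\begin{lemma}\label{lemcon}
Let $\sigma\ge-1$, $\sigma\ne0$. Define $\gamma_j$ by
$\sum_{d\mid j}(-\rho)^{d-1}\gamma_{j/d}=(-\sigma)^{j-1}$ for $j\ge1$, and let
$\Phi(\bm x)=-\sigma^{-1}\sum_i\log(1+\sigma e^{-x_i})$. If $\gamma_N<0$, then for every
$n\ge2N-1$ there are $\bm\alpha,\bm\beta\in(0,\infty)^n$ which satisfy \eqref{large} and
$\Phi(\bm\alpha)<\Phi(\bm\beta)$.
\end{lemma}

\begin{proof}
Appending equal entries to both vectors preserves the conclusion, so let $n=2N-1$. Put
$D=1+2|\sigma|+3\rho$. Then $|\gamma_j|\le D^{j-1}$ by induction. Indeed, $\gamma_1=1$,
and for $j\ge2$ the inequality $j/d-1\le j-d$ for divisors $d$ gives
\[
|\gamma_j|\le|\sigma|^{j-1}+\sum_{d\ge2}\rho^{d-1}D^{j-d}\le D^{j-1}.
\]
Thus, for all large $x$, expansion in powers of $e^{-x}$ is justified and yields
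\begin{equation}\label{exp}
\frac1{e^x+\sigma}=\sum_{j\ge1}\gamma_j\kappa(jx).
\end{equation}
Take $\beta_i=T+i-1$, and put
\[
\phi_{i,T}(s)=\frac{\kappa(s\beta_i)}{\kappa(sT)}
=\frac{1+\rho e^{-sT}}{e^{(i-1)s}+\rho e^{-sT}} .
\]
We have $0\le\phi_{i,T}(s)-e^{-(i-1)s}\le\rho(i-1)se^{-sT}$. So, as $T\to\infty$,
$\phi_{i,T}(s)\to e^{-(i-1)s}$ uniformly on $[0,\infty)$. The first two derivatives
converge uniformly on compact subsets of $(0,\infty)$.

Set $w_1=1$. Choose $w_2,\ldots,w_n$ so that $\Psi_T=\sum_iw_i\phi_{i,T}$ and $\Psi_T'$
vanish at $s=1,\ldots,N-1$. In the limit $T\to\infty$, this linear system is a Hermite
interpolation problem for a polynomial in $e^{-s}$ of degree at most $2N-2$ with constant
term $1$. It is nonsingular, and its solution is
\[
\Psi(s)=\prod_{j=1}^{N-1}(1-e^{j-s})^2 .
\]
Hence the system is solvable for large $T$, and $\Psi_T\to\Psi$ in the two senses just
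described. Since $\Psi''(j)>0$ for $1\le j<N$, the function $\Psi_T$ is eventually convex,
and therefore nonnegative, on a fixed neighbourhood of each such $j$. On the rest of
$[0,\infty)$, $\Psi$ is bounded away from zero. So \eqref{lin} holds for large $T$.
Finally, by \eqref{exp},
\[
\bm w\cdot\nabla\Phi(\bm\beta)=\sum_{j\ge N}\gamma_j\kappa(jT)\Psi_T(j)
=e^{-NT}\big(\gamma_N\Psi(N)+o(1)\big),
\]
which is negative for large $T$. Now apply Lemma \ref{lempert}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thmain}
Let (A1) and (A2) hold. The implication
\begin{equation}\label{imp}
U_{n:n}\ge_{st}V_{n:n}\quad\Longrightarrow\quad U_{1:n}\ge_{st}V_{1:n}
\end{equation}
is valid for all $n$ and all $\bm\alpha,\bm\beta$ if and only if $p\le p_*$ or $p=1/2$.
For any other $p$, there are counterexamples for all sufficiently large $n$. For $p>1/2$,
there are counterexamples for all $n\ge5$.
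\end{theorem}

\begin{proof}
Let $p\le p_*$ or $p=1/2$. By Theorem \ref{thpos}, all $c_j\ge0$. If $\rho=1$, then
$c_j\le j$. If $\rho\le\rho_*$, then \eqref{rec} and \eqref{num} give
$c_j\le1+\frac34\max_{i<j}c_i$, so $c_j\le4$. In both cases the double series behind
\eqref{id} converges absolutely for $0\le x<1$, and \eqref{id} holds there.
Consequently, for $0<u<1$,
\[
\log\prod_{i=1}^n\frac{1-u^{\alpha_i}}{1-u^{\beta_i}}
=\sum_{j\ge1}\frac{c_j}{\rho j}
\log\prod_{i=1}^n\frac{1+\rho u^{j\beta_i}}{1+\rho u^{j\alpha_i}} .
\]
If $U_{n:n}\ge_{st}V_{n:n}$, then \eqref{large}, applied at $u^j$, shows that every term
on the right is nonnegative. By \eqref{cdf}, $U_{1:n}\ge_{st}V_{1:n}$.

For any other $p$, Theorem \ref{thpos} provides an $N$ with $c_N<0$. When $p>1/2$, we may
take $N=3$. For $n\ge2N-1$, Lemma \ref{lemcon} with $\sigma=-1$ gives vectors which
satisfy \eqref{large} and $\prod_i(1-e^{-\alpha_i})<\prod_i(1-e^{-\beta_i})$. Then
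$P(U_{1:n}>t)<P(V_{1:n}>t)$ at any $t$ for which $u=1/e$.
\end{proof}

\begin{remark}
The point $1/2$ is already isolated for portfolios of a fixed size. From \eqref{rec},
\[
c_{12}(\rho)=1+\rho-\rho^3-3\rho^4-\rho^5+2\rho^6+\rho^{11},
\]
so $c_{12}(1)=0$ and $c_{12}'(1)=4$. Hence, for $n=23$, \eqref{imp} holds at $p=1/2$ and
fails at every other $p$ close to $1/2$.
\end{remark}

\begin{remark}
Formally, $\sum_jc_jj^{-s}=-\rho\,\zeta(s)/\mathrm{Li}_s(-\rho)$, where $\mathrm{Li}_s$
is the polylogarithm. The zeros of $\mathrm{Li}_s$ as a function of $s$ were studied by
\citet{FK}. Their results are not used here.
\end{remark}

\begin{example}
Let $p=1/2$, $\bm\alpha=(2,2,5)$ and $\bm\beta=(1,4,4)$. The partial sums are $(2,4,9)$
and $(1,5,9)$, so neither vector weakly supermajorizes the other. Nevertheless,
\[
(1+u)(1+u^4)^2-(1+u^2)^2(1+u^5)=u(1-u)^2(1-u^2)(1-u^3)\ge0
\]
on $(0,1)$. Thus $U_{3:3}\ge_{st}V_{3:3}$, and Theorem \ref{thmain} gives
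$U_{1:3}\ge_{st}V_{1:3}$.
\end{example}

One might expect the ranks between the two extremes to follow as well. The next theorem
shows that they do not, whatever the value of $p$.

\begin{theorem}\label{thmid}
Let (A1) and (A2) hold, and let $1<k<n$. Then there are $\bm\alpha,\bm\beta$ with
$U_{n:n}\ge_{st}V_{n:n}$ and $U_{k:n}\not\ge_{st}V_{k:n}$.
\end{theorem}

\begin{proof}
Put $l=n-k+1$, so that $2\le l\le n-1$, and let $e_l$ be the $l$th elementary symmetric
polynomial. The event $U_{k:n}>t$ means that at least $l$ claims exceed $t$. With
$u=e^{-s}$, its probability is asymptotic to $(ps)^le_l(\bm\alpha)$ as $s\downarrow0$. So
it suffices to satisfy \eqref{large} together with $e_l(\bm\alpha)<e_l(\bm\beta)$.

First let $n=3$ and $l=2$. Put $b=2e^{2/(1-p)}$, choose $T>3b$, and take
$\bm\beta=(1,2,T)$ and $\bm w=(T,-T-2,b)$. The sum in \eqref{lin} equals
\[
T[\kappa(s)-\kappa(2s)]+b\kappa(Ts)-2\kappa(2s).
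\]
On $[0,\infty)$, we have $1-p\le-\kappa'/\kappa\le1$. If $Ts\ge2/(1-p)$, the first term is
at least $T(1-p)s\,\kappa(2s)\ge2\kappa(2s)$. Otherwise, the second term is at least
$be^{-Ts}\kappa(0)\ge2\kappa(2s)$. So \eqref{lin} holds. Moreover,
$\bm w\cdot\nabla e_2(\bm\beta)=3b-T-2<0$, and Lemma \ref{lempert} applies.

In general, append to both three-dimensional vectors $l-2$ entries equal to $H$ and
$n-l-1$ entries equal to $1/H$. This preserves \eqref{large}. As $H\to\infty$, the value
of $H^{2-l}e_l$ at each extended vector tends to the value of $e_2$ at the original one.
So a large $H$ gives the required pair.
\end{proof}

The following counterexample shows that (A2) cannot be dropped from Theorem
\ref{thmain}. In fact, \eqref{imp} fails for every nonconstant vector $\bm p$.

\begin{counterexample}
Let (A1) hold and, after relabelling, let $b=p_1/p_2>1$. Choose $T>b/(b-1)$. Take
$(\alpha_1,\alpha_2)=(T,T)$, $(\beta_1,\beta_2)=(T-1,T+b)$, and $\alpha_i=\beta_i$ for
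$i\ge3$. The function $x\mapsto\log(1-p_i+p_ie^{-sx})$ is convex. Its tangent at $x=T$
gives, for $u=e^{-s}$,
\[
\log\frac{P(V_{n:n}\le t)}{P(U_{n:n}\le t)}
\ge\frac{sp_1}{e^{sT}-p_1(e^{sT}-1)}-\frac{sbp_2}{e^{sT}-p_2(e^{sT}-1)}\ge0 .
\]
So $U_{n:n}\ge_{st}V_{n:n}$. However, as $s\downarrow0$, the ratio
$P(U_{1:n}>t)/P(V_{1:n}>t)$ tends to $T^2/[(T-1)(T+b)]<1$.
\end{counterexample}

The condition $\bm\alpha\preceq^w\bm\beta$ orders the largest claims for all $p$ at once.
The last result of this section shows that no condition free of $p$ can characterize
that order when $n\ge5$.

\begin{corollary}
Let (A1) hold, let $n\ge5$, and let $p,p'\in(0,1)$ be distinct. There are
$\bm\alpha,\bm\beta$ for which $U_{n:n}\ge_{st}V_{n:n}$ holds when the common occurrence
probability is $p$ and fails when it is $p'$.
\end{corollary}

\begin{proof}
Apply Lemma \ref{lemcon} with $\sigma=p'/(1-p')$. One of $\gamma_2=\rho-\sigma$ and
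$\gamma_3=\sigma^2-\rho^2$ is negative.
\end{proof}

\section{Heterogeneous location parameters}

We now let the locations vary, and allow unequal occurrence probabilities. The
assumptions are as follows.
\begin{itemize}
\item[(A3)] $X_i\sim F^{\alpha}(\frac{x-\lambda_i}{\theta})$ and
$Y_i\sim F^{\alpha}(\frac{x-\mu_i}{\theta})$, where $0<\alpha\le1$.
\item[(C)] $F$ has a density $f$ which is positive and log-convex on $(0,\infty)$.
\end{itemize}
Condition (C) holds for the exponential and Lomax distributions, and for the gamma and
Weibull distributions with shape at most one. In this setting the largest claim controls
every rank. The way log-convexity enters the induction below is modelled on the argument
of \citet{Kal} for reciprocal power series.

\begin{theorem}\label{thloc}
Let (A3) and (C) hold, and let $\bm\lambda,\bm\mu,\bm p\in\mathcal E_+$ with $p_n<1$.
Then $U_{n:n}\ge_{st}V_{n:n}$ implies $U_{k:n}\ge_{st}V_{k:n}$ for $k=1,\ldots,n$.
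\end{theorem}

\begin{proof}
Let $G(x)=F^\alpha(x/\theta)$ and $g=G'$. Being convex and integrable, $f$ is decreasing.
So $F$ and $G$ are concave on $(0,\infty)$, and $g$ is log-convex there. Put
\[
h_i(x)=\frac{p_ig(x)}{1-p_i+p_iG(x)}\quad(x>0),\qquad h_i(x)=0\quad(x\le0).
\]
On $(0,\infty)$, each $h_i$ is log-convex, and $h_j/h_i$ is decreasing for $i\le j$.
Therefore, for $i\le j$ and $x\le x'<t_0\le t$,
\begin{equation}\label{ratio}
\frac{h_j(t-x')}{h_j(t_0-x')}\le\frac{h_i(t-x')}{h_i(t_0-x')}
\le\frac{h_i(t-x)}{h_i(t_0-x)} .
\end{equation}
For $t\ge0$, define
\[
d_i(t)=\log\frac{P(V_i\le t)}{P(U_i\le t)}=\int_{\mu_i}^{\lambda_i}h_i(t-x)\,dx,
\qquad S_l(t)=\sum_{i=1}^ld_i(t).
\]
The hypothesis says that $S_n\ge0$. We claim that $S_l\ge0$ for every $l$.

In proving the claim, we may discard the indices with $\lambda_i=\mu_i$. Call $i$
positive if $\mu_i<\lambda_i$ and negative otherwise. Let $I_i$ be the open interval
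between $\mu_i$ and $\lambda_i$. Since both vectors are increasing, $I_i$ lies to the
left of $I_j$ whenever $i<j$ have opposite signs. Divide the indices into maximal runs of
equal sign, with last elements $l_1<l_2<\cdots$. Within a run, $S_l(t)$ is monotone in
$l$. So it suffices to prove $S_{l_m}\ge0$ by induction on $m$, starting from $l_0=0$ and
$S_0=0$.

The inductive step is immediate for a positive run. Let the $m$th run be negative, and
put $t_0=\mu_{l_m}$. The intervals $I_i$ lie to the left of $t_0$ for $i\le l_m$, and to
its right for $i>l_m$. Hence $S_{l_m}(t)=S_n(t)\ge0$ for $t\le t_0$. Let $t>t_0$. For
$a\le m$, put $D_a=S_{l_a}-S_{l_{a-1}}$ and $r_a=D_a(t)/D_a(t_0)$. The number $r_a$ is a
weighted average of the ratios $h_i(t-x)/h_i(t_0-x)$, over $i$ in the $a$th run and
$x\in I_i$. By \eqref{ratio}, $r_1\ge\cdots\ge r_m>0$. With $r_{m+1}=0$, summation by
parts gives
\[
S_{l_m}(t)=\sum_{a=1}^mr_aD_a(t_0)=\sum_{a=1}^m(r_a-r_{a+1})S_{l_a}(t_0)\ge0 .
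\]
This proves the claim.

Return to the full set of indices and fix $t\ge0$. Put $x_i=\log P(U_i\le t)$ and
$y_i=\log P(V_i\le t)$. Both sequences are decreasing in $i$, because
$\bm\lambda,\bm\mu,\bm p\in\mathcal E_+$. The claim therefore says that
$\bm x\preceq_w\bm y$. By Lemma \ref{lemPP},
$P(U_{k:n}\le t)=\pi_k(\bm x)\le\pi_k(\bm y)=P(V_{k:n}\le t)$.
\end{proof}

The conclusion is lost when the claims are certain to occur.

\begin{counterexample}\label{celoc}
Let $F(x)=1-e^{-x}$, $\alpha=\theta=1$, $\bm\lambda=(1,3)$, $\bm\mu=(2,2)$ and
$p_1=p_2=1$. Since $F$ is log-concave, $U_{2:2}\ge_{st}V_{2:2}$. But $V_{1:2}\ge2$ almost
surely, whereas $P(U_{1:2}<2)>0$.
\end{counterexample}

\begin{remark}
The integral of $d_i$ over $[0,\infty)$ is $-(\lambda_i-\mu_i)\log(1-p_i)$. So, in the
setting of Theorem \ref{thloc} with equal $p_i$, the inequalities $S_l\ge0$ show that
$U_{n:n}\ge_{st}V_{n:n}$ requires $\bm\lambda\preceq^w\bm\mu$. This is opposite to the
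direction stated in Theorem 3.1(i) of \citet{DK}, whose computation covers only arguments
$t$ beyond all the locations. That comparison does not extend to all $t$. With the data
of Counterexample \ref{celoc} and $p_1=p_2=p<1$, we have
$P(U_{2:2}\le t)>(1-p)^2=P(V_{2:2}\le t)$ for $1<t<2$.
\end{remark}

\section{Applications}

We apply the results to the remaining parameter of the model. Let
$X_i\sim F^\alpha(\frac{x-\lambda}{\theta_i})$ and
$Y_i\sim F^\alpha(\frac{x-\lambda}{\delta_i})$. The two baselines below have the same
tail index $a>0$, and yet they give different answers to \eqref{Q}.

\subsection{Fr\'echet distribution}

Let $F(x)=\exp(-x^{-a})$ for $x>0$.

\begin{corollary}
Let (A2) hold. The implication \eqref{imp} is valid for all $n$ and all scale vectors
$\bm\theta,\bm\delta$ if and only if $p\le p_*$ or $p=1/2$. For $1<k<n$ and every $p$,
\eqref{Q} fails for some $\bm\theta,\bm\delta$.
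\end{corollary}

\begin{proof}
We have $F^\alpha(\frac{x-\lambda}{\theta_i})=F^{\alpha\theta_i^a}(x-\lambda)$. Apply
Theorems \ref{thmain} and \ref{thmid} to the shapes $\alpha\theta_i^a$ and
$\alpha\delta_i^a$.
\end{proof}

\subsection{Pareto distribution}

Let $F(x)=1-x^{-a}$ for $x\ge1$.

\begin{corollary}
Let $\alpha\le1$ and $\bm\theta,\bm\delta,\bm p\in\mathcal E_+$ with $p_n<1$. Then
\eqref{Q} holds for $k=1,\ldots,n$.
\end{corollary}

\begin{proof}
Choose $0<\varepsilon<\min\{\theta_1,\delta_1\}$. The map which fixes $0$ and sends
$x>\lambda+\varepsilon$ to $\log((x-\lambda)/\varepsilon)$ is strictly increasing. So it
and its inverse preserve ranks and the usual stochastic order. It turns the claim sizes
into ELS variables with exponential baseline, shape $\alpha$, scale $1/a$, and locations
$\log(\theta_i/\varepsilon)$ and $\log(\delta_i/\varepsilon)$. Now apply Theorem
\ref{thloc}.
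\end{proof}

\section{Concluding remarks}

When claims occur at random, a comparison of the largest claims can force a comparison of
the others. For heterogeneous shapes with a common occurrence probability $p$, the only
other rank that can be forced is the smallest, and it is forced for all portfolio sizes
exactly when $p\in(0,p_*]\cup\{1/2\}$. For heterogeneous locations, under the assumptions
of Theorem \ref{thloc}, all ranks are forced. In both settings, any criterion for the
largest claims becomes a criterion for the forced ranks, whether or not it involves
majorization.

Two questions are left open. We have not determined the exact set of $p$ for which
\eqref{imp} holds at a fixed size $n\ge3$. We also do not know whether the hypotheses of
Theorem \ref{thloc} force the aggregate claims to be ordered.

\end{document}
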